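# Persistent Homology under Random Projection, without Nerves

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheehy proved that a Johnson–Lindenstrauss projection of a finite point set approximately preserves the persistent homology of its weighted $k$th nearest neighbor distance. That proof and its later simplifications compare minimum enclosing balls and then return to the distance function through nerve theorems. We give a proof that uses no enclosing balls, Čech complexes, or nerve theorems. One quadratic minimization gives continuous maps between the two ambient spaces, and a straight-line homotopy shows that these maps interleave the sublevel sets. The standard stability theorem then finishes the proof. The weights and the parameter $k$ need no additional argument.

## 1 Introduction

Why should a random projection preserve the shape of a point cloud? For a set $P$ of $n$ points in $\mathbb{R}^D$, the Johnson–Lindenstrauss Lemma [9] provides a linear map $f$ into $O(\log n/\varepsilon^2)$ dimensions that nearly preserves the distances within $P$. The shape of $P$, however, is read from the sublevel sets of a distance function on all of $\mathbb{R}^D$, and the lemma says nothing about points outside $P$. Sheehy [16, Theorem 6] showed that the persistent homology of these sublevel sets is nevertheless preserved up to a factor of $1/\sqrt{1-4\varepsilon}$, even for weighted $k$th nearest neighbor distances.

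This paper gives a short, direct proof of that theorem. We keep the values of $f$ on $P$ and extend them to a different, nonlinear map, which increases no distance to a point of $P$ by more than a small factor. We do the same for the inverse of $f$ on $f(P)$. The two maps carry sublevel sets into slightly larger sublevel sets. Because balls are convex, their composites are homotopic to inclusions.

The proof draws on two lines of research. The first studies enclosing balls under projection. Independently of Sheehy, Kerber and Raghvendra [10] showed that random projection approximately preserves Čech filtrations. Lotz [12] used a variance identity to compare enclosing radii with no factor of $4$ and no linearity assumption, a result he also credits to Sheehy. Arya, Boissonnat, Dutta, and Lotz [1] carried this method over to weighted points and to the $k$-distance. These last two papers give the simplest earlier route that we know. Our proof reaches the same improved constant, which we do not claim as new.

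The second line concerns Lipschitz extension. Our one lemma is a weak form of Kirszbraun's theorem [11]; see Gutev [8] for a survey and Azagra, Le Gruyer, and Mudarra [2] for an explicit extension. We prove the lemma from scratch, by familiar means. Optimization over convex coefficients appears in Minty's treatment of Kirszbraun's theorem [13] and in the usual dual of the enclosing ball problem (see Clarkson [7]). Nonlinear maps that control all distances to $P$ also occur as terminal embeddings [14].

Lotz, following a pointer from Bauer, had already identified the comparison of radii as a case of Kirszbraun's intersection property for balls. There, the property says that certain balls have a common point, so that a simplex belongs to a nerve. Our contribution is to observe that choosing this point *continuously* makes the nerve unnecessary, and that such a choice takes only a few lines.

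## 2 Background

**Distance Functions.** Let $P=\{p_1,\dots,p_n\}\subset\mathbb{R}^D$, where $p_i$ has weight $w_i\ge 0$. The *weighted $k$th nearest neighbor distance* $\mathrm{d}_P^k(x)$ is the $k$th smallest of the numbers $\sqrt{\|x-p_i\|^2+w_i^2}$. Its $\alpha$-sublevel set is therefore
$$F_\alpha=\{x : \|x-p_i\|^2+w_i^2\le\alpha^2 \text{ for at least } k \text{ indices } i\}. \tag{1}$$

**Variance.** Let $\Delta$ be the set of $\mu\in\mathbb{R}^n$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Given points $q_1,\dots,q_n$ in a Euclidean space, write $q_\mu=\sum_i\mu_iq_i$. For every point $y$ and every $\mu\in\Delta$,
$$\sum_i\mu_i\|y-q_i\|^2=\|y-q_\mu\|^2+\sum_{i<j}\mu_i\mu_j\|q_i-q_j\|^2. \tag{2}$$
To check this standard identity, put $a_i=y-q_i$ and expand $\frac12\sum_{i,j}\mu_i\mu_j\|a_i-a_j\|^2=\sum_i\mu_i\|a_i\|^2-\|\sum_i\mu_ia_i\|^2$.

**Approximate Persistent Homology.** We use homology over a field, in an arbitrary fixed degree. A filtration $\{F_\alpha\}$ whose spaces have finite-dimensional homology has a *persistence diagram*, the multiset of birth–death pairs $(\alpha,\beta)$ of its homology classes, where $0\le\alpha<\beta\le\infty$. The diagram of the filtration (1) is written $\mathrm{Pers}(\mathrm{d}_P^k)$. It is defined because each set in (1) is compact and semialgebraic, and hence homeomorphic to a finite polyhedron [4, §9.2].

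As in [16], one diagram is a *$\gamma$-approximation* to another if some partial matching between them has these two properties:

1. Every pair $(\alpha,\beta)$ of either diagram with $\beta>\gamma\alpha$ is matched.
2. Matched pairs have births within a factor $\gamma$ of each other, and likewise deaths.

A $\gamma$-approximation is also a $\gamma'$-approximation for every $\gamma'\ge\gamma$.

For $c\ge1$, a *$c$-interleaving in homology* of filtrations $\{F_\alpha\}$ and $\{G_\alpha\}$ consists of linear maps $H(F_\alpha)\to H(G_{c\alpha})$ and $H(G_\alpha)\to H(F_{c\alpha})$ for all $\alpha>0$. These must commute with the maps induced by inclusions. Their composites $H(F_\alpha)\to H(F_{c^2\alpha})$ and $H(G_\alpha)\to H(G_{c^2\alpha})$ must equal the maps induced by inclusions. Like the earlier proofs, ours ends with the algebraic stability theorem.

**Theorem 1** (Stability [5], in the form of [3, Theorem 3.5]). *Suppose that two filtrations of spaces with finite-dimensional homology are $c$-interleaved in homology. Then their diagrams have a partial matching in which every pair $(\alpha,\beta)$ with $\beta>c^2\alpha$ is matched, and matched births and deaths agree within a factor $c$.*

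The statement in [3] is additive. The one above results from substituting $t=\log\alpha$ and $\delta=\log c$, so that a birth at $0$ becomes a birth at $-\infty$.

**Random Projection.** An *$\varepsilon$-JL projection* for $P$, in the sense of [16, Definition 2], is a linear map $f:\mathbb{R}^D\to\mathbb{R}^d$ such that for all $u,v,z\in P$,
$$\left|(v-u)^\top(z-u)-(f(v)-f(u))^\top(f(z)-f(u))\right|\le\varepsilon\|v-u\|\|z-u\|.$$
We need only the case $z=v$, which reads
$$(1-\varepsilon)\|p_i-p_j\|^2\le\|f(p_i)-f(p_j)\|^2\le(1+\varepsilon)\|p_i-p_j\|^2\quad\text{for all } i,j. \tag{3}$$
For $\varepsilon<1$, the points $f(p_i)$ are distinct. Each $f(p_i)$ keeps the weight $w_i$.

**The Earlier Route.** With the simplifications of [1, 12], the existing proof takes three steps before it applies stability.

- It shows that the center of a weighted minimum enclosing ball is a convex combination of the points that attain the radius. It then uses (2) to compare radii before and after projection.
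- It transfers this comparison from Čech complexes to unions of balls by the Persistent Nerve Lemma [6].
- For $k>1$, it passes to a subcomplex of the barycentric subdivision and applies the multicover nerve theorem [15].

Below, Lemma 2 takes the place of the first step. A straight-line homotopy takes the place of the other two.

## 3 The Main Results

Section 3.1 constructs a continuous map that controls the distances to all of the points at once. Section 3.2 applies this construction in both directions to obtain the interleaving.

### 3.1 Distances to the Points under Random Projection

**Lemma 2.** *Let $p_1,\dots,p_n\in\mathbb{R}^D$, $q_1,\dots,q_n\in\mathbb{R}^d$, and $c>0$ satisfy $\|q_i-q_j\|\le c\|p_i-p_j\|$ for all $i,j$. Then there is a continuous map $\varphi:\mathbb{R}^D\to\mathbb{R}^d$ such that*
$$\|\varphi(x)-q_i\|\le c\|x-p_i\|\quad\text{for all } x \text{ and } i.$$

*Proof.* By rescaling $\mathbb{R}^d$, we may assume $c=1$. For $x\in\mathbb{R}^D$ and $\mu\in\Delta$, let
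$$g_x(\mu)=\sum_i\mu_i\|x-p_i\|^2-\sum_{i<j}\mu_i\mu_j\|q_i-q_j\|^2.$$
By (2) applied to the points $p_i$, the first sum is at least $\sum_{i<j}\mu_i\mu_j\|p_i-p_j\|^2$. Hence $g_x\ge0$. For each $x$, choose a minimizer $\lambda$ of $g_x$ on the compact set $\Delta$, and define $\varphi(x)=q_\lambda$.

We must show that $s_i=\|x-p_i\|^2-\|\varphi(x)-q_i\|^2$ is nonnegative. By (2) with $y=\varphi(x)$,
$$g_x(\mu)=\sum_i\mu_is_i+\|\varphi(x)-q_\mu\|^2\quad\text{for all }\mu\in\Delta. \tag{4}$$
In particular, $g_x(\lambda)=\sum_i\lambda_is_i$. Take $\mu=(1-t)\lambda+te_i$, where $e_i$ is the $i$th vertex of $\Delta$ and $0<t\le1$. Then
$$0\le g_x(\mu)-g_x(\lambda)=t\,\bigl(s_i-g_x(\lambda)\bigr)+t^2\|\varphi(x)-q_i\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $s_i\ge g_x(\lambda)\ge0$, as required.

For continuity, let $\lambda'$ be the minimizer chosen for another point $x'$. Then
$$\|\varphi(x)-\varphi(x')\|^2\le g_x(\lambda')-g_x(\lambda)\le 2\max_\Delta|g_x-g_{x'}|.$$
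The first inequality follows from (4) at $\mu=\lambda'$ and the bounds $s_i\ge g_x(\lambda)$. The second holds because $g_{x'}(\lambda')\le g_{x'}(\lambda)$. The maximum on the right equals $\max_i\bigl|\|x-p_i\|^2-\|x'-p_i\|^2\bigr|$, which tends to $0$ as $x'\to x$. □

### 3.2 Persistent Homology under Random Projection

The last sentence of the following theorem is Theorem 6 of [16]. The condition $\varepsilon<1/4$ is exactly the range in which its constant is defined.

**Theorem 3.** *Let $P\subset\mathbb{R}^D$ be a finite set of weighted points, let $k\ge1$ be an integer, and let $f:P\to\mathbb{R}^d$ satisfy (3) with $0\le\varepsilon<1$. Then $\mathrm{Pers}(\mathrm{d}^k_{f(P)})$ is a $1/(1-\varepsilon)$-approximation to $\mathrm{Pers}(\mathrm{d}^k_P)$, with matched births and deaths agreeing within a factor $1/\sqrt{1-\varepsilon}$. In particular, if $f$ is an $\varepsilon$-JL projection for $P$ and $\varepsilon<1/4$, then $\mathrm{Pers}(\mathrm{d}^k_{f(P)})$ is a $1/\sqrt{1-4\varepsilon}$-approximation to $\mathrm{Pers}(\mathrm{d}^k_P)$.*

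*Proof.* Put $q_i=f(p_i)$ and $c=1/\sqrt{1-\varepsilon}$. Since $1+\varepsilon\le c^2$, condition (3) lets us apply Lemma 2 in both directions. We obtain continuous maps $\varphi:\mathbb{R}^D\to\mathbb{R}^d$ and $\psi:\mathbb{R}^d\to\mathbb{R}^D$ with
$$\|\varphi(x)-q_i\|\le c\|x-p_i\|\quad\text{and}\quad\|\psi(y)-p_i\|\le c\|y-q_i\|\quad\text{for all } x,y,i. \tag{5}$$

Let $F_\alpha$ and $G_\alpha$ be the $\alpha$-sublevel sets of $\mathrm{d}_P^k$ and $\mathrm{d}_{f(P)}^k$. If $\|x-p_i\|^2+w_i^2\le\alpha^2$, then $\|\varphi(x)-q_i\|^2+w_i^2\le c^2\alpha^2$, because $c\ge1$. So (1) gives $\varphi(F_\alpha)\subseteq G_{c\alpha}$. In the same way, $\psi(G_\alpha)\subseteq F_{c\alpha}$.

Now let $x\in F_\alpha$. By (5), for every $i$, both $x$ and $\psi(\varphi(x))$ lie in the closed ball of radius $c^2\|x-p_i\|$ about $p_i$. So does the segment joining them. The $k$ indices that place $x$ in $F_\alpha$ therefore place this whole segment in $F_{c^2\alpha}$. Hence
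$$(x,t)\mapsto(1-t)\,x+t\,\psi(\varphi(x))$$
is a homotopy from the inclusion $F_\alpha\hookrightarrow F_{c^2\alpha}$ to $\psi\circ\varphi$. By symmetry, $\varphi\circ\psi$ is homotopic to the inclusion $G_\alpha\hookrightarrow G_{c^2\alpha}$.

The maps $\varphi$ and $\psi$ do not depend on $\alpha$, so they commute with the inclusions. They thus induce a $c$-interleaving in homology, and Theorem 1 gives the first claim. The second follows because $(1-\varepsilon)^2\ge1-4\varepsilon$. □

**Remark 4.** *The comparison of enclosing radii, from which the earlier proofs start, is a by-product. If $x$ is the center of the weighted minimum enclosing ball of $S\subseteq P$ and $r$ is its radius, then (5) puts every point of $f(S)$ within weighted distance $cr$ of $\varphi(x)$. The map $\psi$ gives the reverse comparison.*

## 4 Discussion

The geometry in the proof amounts to identity (2) and the convexity of balls. The topology amounts to homotopy invariance and stability. One pair of maps serves every scale, every $k$, and every choice of weights, since none of these enters Lemma 2.

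The factor $1/\sqrt{1-\varepsilon}$ for matched pairs cannot be improved. Scaling by $\sqrt{1-\varepsilon}$ is an $\varepsilon$-JL projection, and for unweighted points it multiplies every birth and death by $\sqrt{1-\varepsilon}$.

**Other distance functions.** The same maps and homotopies interleave the sublevel sets of $\Phi(\|x-p_1\|,\dots,\|x-p_n\|)$ with those of $\Phi(\|y-q_1\|,\dots,\|y-q_n\|)$ whenever $\Phi\ge0$ is nondecreasing in each argument and $\Phi(ar)\le a\Phi(r)$ for all $a\ge1$. Taking $\Phi$ to be the root mean square of the $k$ smallest arguments gives the $k$-distance. This recovers the answer of Arya et al. [1] to Sheehy's question about that function, without introducing weighted barycenters.

**Open Problems.** Theorem 3 moves matched pairs by a factor of at most $1/\sqrt{1-\varepsilon}$, but it allows pairs with death-to-birth ratio up to $1/(1-\varepsilon)$ to go unmatched. The second bound comes from the general stability theorem, and we have not tried to optimize it. How persistent can a feature be and still be erased by an $\varepsilon$-JL projection?
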